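# Order-optimal tree reconstruction guarantees for the CRISPR-Cas9 model with independent dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

How many recording sites are needed to recover a cell lineage tree? An et al. (2026) proved that Neighbor-Joining (NJ) on corrected distances recovers an ultrametric tree with $n$ leaves and minimum edge length $\ell$ from $O(\log n/(\rho^2\ell^2))$ CRISPR-Cas9 characters, where $\rho$ is the probability that an entry is observed. We determine the optimal number up to absolute constants. Let $\lambda$ be the mutation rate, $q_1\ge q_2\ge\cdots$ the indel probabilities and $\delta$ the allowed failure probability. Assume independent dropouts, $\ell\le\min\{1/16,1/\lambda\}$, $\delta\le 1/20$, and that $n\ge3$ is at most half the largest number of leaves that $\ell$ permits. If $q_1\le0.99$ or $\lambda\le5$, the number of characters that is necessary and sufficient in the worst case over trees has order

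$$
\frac{e^{\lambda}\ln(n/\delta)}{\rho^2\lambda(1+\lambda)\ell^2+\rho^3\sum_j\min\{\lambda\ell q_j,\,(1+\lambda)^2\ell^2\}} .
$$

A slightly longer formula covers all $q_1$ and $\lambda$. The upper bound is attained by a polynomial-time algorithm whose only input is the character matrix, and it also allows heritable missing data that are independent of the edits. Finally, for $\lambda=1$ and any fixed positive dropout rate, we show that NJ needs order $\ell^{-2}$ characters to reach a small error probability, with any distance computed from the jointly observed entries of each pair of cells.

---

CRISPR-Cas9 lineage recorders write heritable insertions and deletions (indels) into a set of target sites. The tree of cell divisions is then inferred from the indels seen in present-day cells. Since sites are costly to engineer, it is important to know how many are needed, and how this depends on the cutting rate, the indel distribution and the amount of missing data.

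The closest earlier results are two sets of upper bounds. Wang et al. (2023) analyzed algorithms based on shared mutations. At a fixed mutation rate, their threshold algorithm uses $O(\log n/\ell^2)$ characters in general, and $O(\log n/\ell)$ when the collision probability $q=\sum_jq_j^2$ is $O(\ell)$. Their bottom-up algorithm reaches the latter rate under conditions on both the edge lengths and $q$. Dropouts cost them a factor $\rho^{-3}$. An et al. (2026) proved that NJ on moment-matched distances succeeds with $O(\log n/(\rho^2\ell^2))$ characters, even with unknown parameters. Their explicit bound carries a factor $e^{2\lambda}$. They also asked whether richer dissimilarities or maximum likelihood distances would do better.

For classical models, resolving a short edge takes order $\ell^{-2}$ characters when the state space is fixed and finite (Steel and Székely 2002; Fischer and Steel 2009; Martyn and Steel 2012). It takes order $\ell^{-1}$ when every mutation creates a new state (Mossel and Steel 2004). A recorder with a few common indels and many rare ones falls between these cases. We know of no earlier lower bound that matches an upper bound across the parameters of the CRISPR-Cas9 model.

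In this work, we prove such matching bounds, under the assumptions listed in the abstract. They improve the CRISPR-Cas9 guarantee of An et al. in three ways.

1. At a fixed mutation rate, the indel distribution acts through $\sum_j\min\{q_j,\ell\}$. Rare indels can lower the requirement from $\ell^{-2}$ to $\ell^{-1}$ even when the collision probability is large.
2. The factor $e^{2\lambda}$ drops to $e^{\lambda}$ when $q_1\le 0.99$.
3. The optimal dependence on missing data combines a quadratic and a cubic term in $\rho$.

Giving more weight to rare indels is an established heuristic (Jones et al. 2020; Gong et al. 2022), and resolving triplets by shared mutations is the approach of Wang et al. (2023). Our contributions are weights that achieve the optimal order, a way to learn them from the data at constant cost, and the matching lower bound.

We first set up the model and state the results, and then evaluate them for several recorder designs. All proofs are in the Supplemental Text at the end.

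## Methods

### Problem setup

We use the model of An et al. (2026). Trees are rooted, binary and ultrametric, with height 1, a root of degree one and leaves labeled $1,\dots,n$. The *time* of a point of the tree is its distance from the root. We write $ab|c$ if the most recent common ancestor (MRCA) of $a$ and $b$ is not an ancestor of $c$.

Let $\mathbb T(n,\ell)$ be the set of such trees whose edges all have length at least $\ell$. These trees have at most $2^{\lfloor1/\ell\rfloor-1}$ leaves.

**Definition 1 (CRISPR-Cas9 model):** Each of $k$ independent characters starts at the root in state $0$. Along each lineage, state $0$ mutates at rate $\lambda>0$, to state $j\ge1$ with probability $q_j$. A nonzero state never changes. The state of character $i$ at leaf $u$ is $X_u^i$, and $q=\sum_jq_j^2$.

In the analysis we number the states so that $q_1\ge q_2\ge\cdots$, and we ignore states of probability zero. The algorithm does not use this numbering.

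**Definition 2 (Missing data):** A *mask* specifies which entries $X_u^i$ are observed. For $\rho\in(0,1]$, the mask is *$\rho$-regular* if:

- it is independent of $X$;
- it is i.i.d. across characters;
- at each character, any set of $r\le3$ leaves is jointly observed with probability at least $\rho^r$.

*Independent dropouts* is the special case in which all entries are observed independently with probability $\rho$.

Heritable silencing is also covered. Suppose that silencing events on edges and dropouts at leaves are independent of each other and of the edits, and that each entry is observed with probability $\rho$. Then the mask is $\rho$-regular, because an edge shared by several leaves has to escape silencing only once.

Throughout, $\ell$ is a lower bound on the edge lengths that satisfies

$$\lambda\ell\le1 .$$

For the upper bound this excludes no tree, since $\ell$ may be decreased to $1/\lambda$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

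### Overview of theoretical results

Definition 3 introduces a function $I(t)$, which measures what one character reveals about a short edge at time $t$, and a number $K$ built from it. Theorem 1 shows that order $K$ characters suffice. It rests on a test that selects its own weights (Lemma 1), an error bound for one triplet (Lemma 2) and a merging procedure (Proposition 1).

Theorem 2 shows that order $K$ characters are necessary under independent dropouts, and Corollary 1 simplifies $K$. Theorem 3 explains why our algorithm departs from NJ.

### Theoretical results

**Definition 3 (Information profile):** Put

$$
\mu=\min\{\lambda,1\},\qquad g=\lambda\ell,\qquad \theta=g/\mu^2,\qquad G=\sum_{j\ge2}\min\{q_j,\theta\},
$$

$$
\alpha=(1-q)\frac g\mu+\rho G,\qquad \beta=\frac g\mu+\rho\min\{1,\theta\}.
$$

Note that $g\le\mu\le1$. Define

$$
I(t)=\rho^2g\left(\alpha e^{-\lambda t}+\beta e^{-\lambda(2-t)}\right),\qquad
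K=\max_{0\le t\le1}\frac{\ln(1/\delta)+\min\{\ln n,\ t/\ell\}}{I(t)} .
$$

The idea of the algorithm is as follows. Take $\lambda=1$ and suppose that $ab|c$ across an edge of length $\ell$. Leaves $a$ and $b$ inherit indel $j$ from that edge with probability of order $\ell q_j$. Leaves $a$ and $c$ acquire it separately with probability of order at most $q_j^2$. A shared indel $j$ therefore deserves weight about $\min\{1,\ell/q_j\}$.

We estimate $1/q_j$, up to scale, from half of the characters. The level at which to cap the weights depends on unknown quantities, and the following score selects it.

**Definition 4 (Capped score):** Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. For a finite list $z$ of real numbers with $N$ nonzero entries, put

$$
S(\tau)=\sum_i\psi(\tau z_i),\qquad V(\tau)=\sum_i\psi(\tau z_i)^2\qquad(\tau\ge0).
$$

The function $V$ increases continuously from $0$ to $N$. For $h=1,\dots,N$, let $\tau_h$ be the least $\tau$ with $V(\tau)=h$. Define $\operatorname{score}(z)$ to be the maximum of $0$ and the numbers

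$$
\frac{S(\tau_h)}{\sqrt h}-2\sqrt{\ln(h+1)},\qquad h=1,\dots,N .
$$

Penalized maxima over scales are familiar from multiscale testing (Dümbgen and Spokoiny 2001). Our analysis conditions on absolute values, as in Efron (1969). We say that a discrete random variable $Z$ *leans positive* if $\mathbb P(Z=x)\ge\mathbb P(Z=-x)$ for all $x>0$.

**Lemma 1 (Capped score lemma):** Let $z$ consist of $m$ independent copies of a variable $Z$ that leans positive.

(a) For $x\ge0$, we have $\mathbb P(\operatorname{score}(-z)>x)\le e^{-x^2/2}$.

(b) Suppose that for some $\tau>0$ and $B\ge1$,

$$u:=\mathbb E\psi(\tau Z)>0\qquad\text{and}\qquad\mathbb E\psi(\tau Z)^2\le Bu .$$

Then $\mathbb P(\operatorname{score}(z)\le\kappa_B\sqrt{mu})\le C_Be^{-\kappa_Bmu}$, where $\kappa_B,C_B>0$ depend only on $B$.

**Definition 5 (Triplet comparison):** Fix two disjoint blocks of $\lfloor k/2\rfloor$ characters. For an ordered triple $(a;b,c)$ of distinct leaves, form four lists.

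*Lists 1–3.* Take, in order, the characters of block 1 at which $a,b$ are observed and the characters of block 2 at which $a,c$ are observed. Match them one to one until either sequence is exhausted. A matched pair $(i,i')$ contributes the entry $D_r(X_a^{i'},X_c^{i'})-D_r(X_a^i,X_b^i)$ to list $r$, where

$$
D_1(x,y)=\mathbf 1\{x\ne y\},\quad D_2(x,y)=\mathbf 1\{(x,y)\ne(0,0)\},\quad D_3(x,y)=\mathbf 1\{x\ne y,\ xy\ne0\}.
$$

*List 4.* Let $N_j$ count the characters of block 1 at which $a$ is observed in state $j$. Each character $i$ of block 2 at which $a,b,c$ are all observed contributes one entry. The entry is $0$ if $X_a^i=0$. If $X_a^i=j\ge1$, it is

$$
\frac{\mathbf 1\{X_b^i=j\}-\mathbf 1\{X_c^i=j\}}{1+N_j}.
$$

Let $E(a;b,c)$ be the largest of the four scores. Write $b\prec_ac$ ("$b$ is closer to $a$ than $c$ is") if $E(a;b,c)>E(a;c,b)$.

**Lemma 2 (Triplet error bound):** Let $\mathcal T\in\mathbb T(n,\ell)$, let $k\ge2$, and let the mask be $\rho$-regular. If $ab|c$ and the MRCA of $a$ and $b$ has time $t$, then

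$$\mathbb P(b\prec_ac)\ge1-Ce^{-\kappa kI(t)} .$$

The comparisons are assembled by the standard device of merging mutual nearest neighbors.

**Algorithm 1. RarityWeightedJoining**

*Require:* the observed character matrix.

1. Make each leaf a cluster, and call every label *active*.
2. While at least two labels are active:
   - Find active $a<b$ such that $b\prec_ac$ and $a\prec_bc$ for every other active $c$. If there is no such pair, take any active $a<b$.
   - Join the clusters of $a$ and $b$ under a new vertex, and deactivate $b$.
3. Attach the root above the remaining cluster and return the tree.

One score takes $O(k\log k)$ arithmetic operations, by sorting the $|z_i|$ and sweeping over $\tau$. Once all comparisons are known, the merges take $O(n^3)$ operations if we keep, for each pair, the number of active labels that violate its condition. The total is $O(n^3k\log k)$.

Only a few of the comparisons have to be right. Number the branching vertices of $\mathcal T$ as $v_1,\dots,v_{n-1}$ in nondecreasing order of time. Let $a_i$ and $b_i$ be the smallest labels below the two children of $v_i$, and let $R_i=\{a_1,b_1,\dots,a_i,b_i\}$.

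**Proposition 1 (Sufficient comparisons):** Suppose that $b_i\prec_{a_i}c$ and $a_i\prec_{b_i}c$ for every $i$ and every $c\in R_i$ that is not below $v_i$. Then Algorithm 1 returns the rooted topology of $\mathcal T$.

We can now state the main results, first in words.

**Theorems 1 and 2 (informal):** Under independent dropouts and mild restrictions on $n$, $\ell$ and $\delta$, the worst-case number of characters needed by Algorithm 1 is within an absolute constant of that needed by the best method that knows every parameter.

**Theorem 1 (Reconstruction with unknown parameters and missing data):** There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $\lambda\ell\le1$ and $0<\delta\le1/2$. Let the indel distribution be arbitrary and the mask be $\rho$-regular. If

$$k\ge C_0K,$$

then for every $\mathcal T\in\mathbb T(n,\ell)$, Algorithm 1 returns the rooted topology of $\mathcal T$ with probability at least $1-\delta$.

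**Theorem 2 (Matching lower bound):** There is an absolute constant $\kappa_0>0$ with the following property. Let

$$\ell\le\min\{1/16,1/\lambda\},\qquad 3\le n\le2^{\lfloor1/\ell\rfloor-2},\qquad 0<\delta\le1/20 .$$

Let the indel distribution be arbitrary, and assume independent dropouts with $\rho\in(0,1]$. Consider any estimator, possibly randomized and with knowledge of all these parameters. If it returns the rooted topology with probability at least $1-\delta$ for every $\mathcal T\in\mathbb T(n,\ell)$, then

$$k\ge\kappa_0K .$$

**Corollary 1 (Closed form):** Suppose that $\lambda\ell\le1$ and $\mathbb T(n,\ell)\neq\emptyset$. If $q_1\le0.99$ or $\lambda\le5$, then

$$
K\asymp\frac{e^{\lambda}\ln(n/\delta)}{\rho^2\lambda(1+\lambda)\ell^2+\rho^3\sum_j\min\{\lambda\ell q_j,\,(1+\lambda)^2\ell^2\}} .
$$

**Remark 1:** Let $\rho=1$, and let the minimum edge length be $\ell\le1/\lambda$. The two cases of Theorem 2 of An et al. (2026) can be written together as $k\ge k_{\rm NJ}$, where

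$$
k_{\rm NJ}=\frac{16\ln(n/\delta)}{g^2\varphi^2},\qquad\varphi=\min_{0\le t\le1}\left[(1-q)e^{-\lambda t}+(1+q)e^{-\lambda(2-t)}\right]\le2e^{-\lambda}.
$$

Keeping only the first summands of $\alpha$ and $\beta$ gives $I(t)\ge g^2\varphi/(2\mu)$. Hence, for every indel distribution,

$$
K\le\tfrac14\min\{\lambda,1\}\,e^{-\lambda}\,k_{\rm NJ}.
$$

The gain from rare indels comes on top of this.

**Remark 2:** No choice of dissimilarity brings the general Theorem 1 of An et al. below order $\ell^{-2}$. For a dissimilarity bounded by $1$, that theorem asks for $\ln(n/\delta)/\Delta^2$ characters. Here $\Delta$ is the least increment of the expected dissimilarity over windows of a fixed length, at most $\ell/2$, in $[0,2]$. Summing over consecutive windows gives $\Delta\le1/\lfloor4/\ell\rfloor$.

With dropouts, this limitation belongs to the method itself. For leaves $u,v$, let $\xi_{uv}^i=(X_u^i,X_v^i)$ if both entries are observed, and let $\xi_{uv}^i=*$ otherwise. A *pairwise distance* is any rule

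$$\hat d(u,v)=F(\xi_{uv}^1,\dots,\xi_{uv}^k),$$

where $F$ is a fixed function that is unchanged when $u$ and $v$ are exchanged. The function $F$ may depend on the true model parameters. This includes weighted Hamming distances that skip missing entries, their corrections, and pairwise maximum likelihood distances.

**Theorem 3 (A barrier for Neighbor-Joining):** Let $\lambda=1$ and $\ell\le1/16$. Let the indel distribution be arbitrary, and assume independent dropouts with $\rho<1$. Run NJ on a pairwise distance, with the root added at the same fixed distance from every leaf, and with ties broken using only the distance matrix. If the rooted topology is recovered with probability at least $1-(1-\rho)/100$ for every tree in $\mathbb T(3,\ell)$, then

$$k\gtrsim\frac{(1-\rho)^2}{\rho^2\ell^2}.$$

## Results

We evaluate the optimal number of characters for several designs, under the assumptions of Theorem 2.

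### Indel distributions

Let $\lambda=1$ and $\Phi=\sum_j\min\{q_j,\ell\}$, so that $\ell\le\Phi\le1$. Corollary 1 becomes

$$
K\asymp\frac{\ln(n/\delta)}{\rho^2\ell^2+\rho^3\ell\,\Phi}.\tag{1}
$$

**Table 1.** Optimal number of characters for $\lambda=\rho=1$. In the third row the constants depend on $\sigma$.

| Indel distribution | Order of $\Phi$ | Order of $K/\ln(n/\delta)$ |
|---|---|---|
| Uniform on $M$ states | $\min\{1,M\ell\}$ | $1/\ell+1/(M\ell^2)$ |
| $q_j=2^{-j}$ | $\ell\ln(1/\ell)$ | $1/(\ell^2\ln(1/\ell))$ |
| $q_j\propto j^{-\sigma}$, $\sigma>1$ | $\ell^{1-1/\sigma}$ | $\ell^{-2+1/\sigma}$ |
| $q_1=1/2$, all other $q_j\le\ell$ | $1$ | $1/\ell$ |

In the last three rows the collision probability stays bounded away from zero as $\ell\to0$. The earlier guarantees for $\mathbb T(n,\ell)$ therefore have order $\ell^{-2}$ in all three.

Jensen's inequality gives $\Phi\ge\sum_jq_j\ell/(q_j+\ell)\ge\ell/(q+\ell)$. Thus (1) also contains both rates of the threshold algorithm of Wang et al. (2023).

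### Missing data

By (1), the optimal dependence on $\rho$ is cubic when $\rho\ge\ell/\Phi$ and quadratic when $\rho\le\ell/\Phi$. The cubic term arises because a rare indel shared by two cells is most informative when a third cell is seen to lack it.

For a fixed $\rho<1$, three leaves and the last row of Table 1, Algorithm 1 reaches the error probability of Theorem 3 with $O(1/\ell)$ characters. NJ on any pairwise distance needs $\Omega(1/\ell^2)$.

### A single edited state

Let $q_1=1$ and $\lambda\ge1$. Then $\alpha=0$ and $\beta\asymp g$, and the maximum in Definition 3 is attained up to a constant at $t=1/\lambda$. This gives

$$
K\asymp\frac{e^{2\lambda}\left[\ln(1/\delta)+\min\{\ln n,\,1/(\lambda\ell)\}\right]}{\rho^2\lambda^2\ell^2}.
$$

The exponential factor in $k_{\rm NJ}$ is $e^{4\lambda}$ in this case. The example also shows that Corollary 1 needs some restriction on $q_1$ or $\lambda$.

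## Discussion

Theorems 1 and 2 identify, under the stated assumptions, the worst-case number of characters up to absolute constants. They show that the collision probability can be a poor summary of a recorder. It is dominated by the most common indels, whereas short edges may be resolved mainly by the rare ones.

The results have limits. The constants from our proofs are large, so the comparisons above concern orders of growth, and we have not tested Algorithm 1 on data. The lower bound is a worst case over trees and is proved for independent dropouts. Particular trees may be easier, and heritable silencing may carry information that our algorithm ignores. As in An et al. (2026), all sites share one rate and one indel distribution. Sharp constants and site-dependent parameters remain open.

## Supplemental Text

We use the following standard facts (see Hoeffding 1963 for the first two).

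**(F1)** If $\sigma_i\in\{\pm1\}$ are independent with nonnegative means, $d_i\ge0$ and $\sum_id_i^2\le v$, then $\mathbb P(\sum_i\sigma_id_i\le-x)\le e^{-x^2/(2v)}$ for $x>0$.

**(F2)** If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$. Also, $\mathbb P(Y\ge3x)\le e^{-x}$ for $x\ge\mathbb EY$.

**(F3)** For nonnegative numbers, $\sum_j\min\{x_j,y\}\ge\min\{\sum_jx_j,y\}$.

### S1. Proof of Lemma 1

Given the absolute values $|z_i|$, the function $V$ and the numbers $\tau_h$ are fixed. The signs of the nonzero entries are then independent, with nonnegative means.

**(a)** By (F1), the conditional probability that $-S(\tau_h)/\sqrt h\ge x+2\sqrt{\ln(h+1)}$ is at most $e^{-x^2/2}(h+1)^{-2}$. Sum over $h\ge1$.

**(b)** Put $U=mu$. By enlarging $C_B$, we may assume that $U$ exceeds any given constant depending on $B$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

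$$
\mathbb P(S(\tau)\le U/2)\le e^{U/(8B)}\,\mathbb Ee^{-S(\tau)/(4B)}\le\exp\left(\frac U{8B}-\frac U{4B}+\frac U{16B}\right)=e^{-U/(16B)} .
$$

By (F2), $\mathbb P(V(\tau)\ge3BU)\le e^{-BU}$.

Now condition on absolute values for which $V(\tau)>0$, and let $h=\lceil V(\tau)\rceil\in\{1,\dots,N\}$. The differences $d_i=|\psi(\tau_hz_i)|-|\psi(\tau z_i)|$ are all nonnegative or all nonpositive. Since $V(\tau_h)\ge V(\tau)$, they are nonnegative. Therefore

$$\sum_id_i^2\le V(\tau_h)-V(\tau)\le1 .$$

By (F1), $S(\tau_h)\ge S(\tau)-U/4$ except with probability $e^{-U^2/32}$.

Outside these three exceptional events we have $S(\tau)>0$, hence $V(\tau)>0$, and

$$
\operatorname{score}(z)\ge\frac{U}{4\sqrt{3BU+1}}-2\sqrt{\ln(3BU+2)} .
$$

For $U$ large in terms of $B$, this exceeds $\kappa_B\sqrt U$. ∎

### S2. Proof of Lemma 2

Let $s\le t-\ell$ be the time of the MRCA of $a$ and $c$. We condition on the mask, which does not change the law of $X$. By (F2), a given set of $r\le3$ leaves is jointly observed at no fewer than $k\rho^r/6$ characters of a given block, except with probability

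$$e^{-k\rho^r/24}.\tag{2}$$

We will define $U_1,\dots,U_4\ge0$ such that list $r$ of $(a;b,c)$ satisfies

$$
\mathbb P\big(\text{score of list }r\le\kappa\sqrt{U_r}\big)\le Ce^{-\kappa U_r}.\tag{3}
$$

For a suitable $C$ this is trivial whenever $U_r$ is at most an absolute constant.

**Step 1: Lists 1–3.** For two leaves whose MRCA has time $t$, the means of $D_1,D_2,D_3$ are

$$
\begin{aligned}
f_1(t)&=(1-q)e^{-\lambda t}+2qe^{-\lambda}-(1+q)e^{-\lambda(2-t)},\\
f_2(t)&=1-e^{-\lambda(2-t)},\\
f_3(t)&=(1-q)e^{-\lambda t}\big(1-e^{-\lambda(1-t)}\big)^2 .
\end{aligned}
$$

Indeed, both leaves are unedited with probability $e^{-\lambda(2-t)}$. Two different indels require an unedited MRCA followed by two distinct edits. Finally, $f_1(t)=f_3(t)+2(e^{-\lambda}-e^{-\lambda(2-t)})$. All three functions are nonincreasing on $[0,1]$.

The entries of list $r$ are independent copies of a difference $Z$ of two independent Bernoulli variables, with means $p=f_r(s)\ge p'=f_r(t)$. Thus $Z$ leans positive, and $\mathbb EZ^2\le2p(1-p')$. If $p>p'$, take $\tau=\mathbb EZ/\mathbb EZ^2\le1$. Lemma 1(b) then applies with $B=1$ and

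$$
u=\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{(p-p')^2}{2p(1-p')} .
$$

We bound $u$ for each list, using $1-e^{-\lambda(t-s)}\ge1-e^{-g}\ge g/2$.

- *List 1, when $\lambda\le1$.* Here $p-p'\ge e^{-2}g/2$ and $p\le2\lambda$. So $u\gtrsim g^2/\lambda$.
- *List 2.* Here $1-p'=e^{-\lambda(2-t)}$ and $p-p'\ge(1-p')g/2$. So $u\ge g^2e^{-\lambda(2-t)}/8$.
- *List 3, when $q<1$.* We have $\sqrt{f_3(t)}=\sqrt{1-q}\,(e^{-\lambda t/2}-e^{-\lambda}e^{\lambda t/2})$. Hence $\sqrt p-\sqrt{p'}\ge\sqrt{1-q}\,e^{-\lambda t/2}g/2$. So $u\ge(\sqrt p-\sqrt{p'})^2/2\ge(1-q)g^2e^{-\lambda t}/8$.

Set

$$
U_1=k\rho^2\frac{g^2}\lambda\mathbf 1\{\lambda\le1\},\qquad U_2=k\rho^2g^2e^{-\lambda(2-t)},\qquad U_3=k\rho^2(1-q)g^2e^{-\lambda t}.
$$

Each is at most $k\rho^2$. Thus (2) and Lemma 1(b) give (3) for $r=1,2,3$.

**Step 2: Signal and noise in list 4.** For one character and $j\ge1$, let

$$\nu_j=\mathbb P(X_a=X_c=j\ne X_b),\qquad \nu_j+\varepsilon_j=\mathbb P(X_a=X_b=j\ne X_c).$$

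Then $\varepsilon_j=\mathbb P(X_a=X_b=j)-\mathbb P(X_a=X_c=j)$. Two leaves with MRCA at time $t$ both carry $j$ with probability $q_j(1-e^{-\lambda t})+q_j^2e^{-\lambda t}(1-e^{-\lambda(1-t)})^2$. With $\gamma=e^{-\lambda s}-e^{-\lambda t}\ge ge^{-\lambda t}$, this gives

$$
\varepsilon_j=\gamma q_j\left[1-q_j+q_je^{-\lambda(2-s-t)}\right]\ge0.\tag{4}
$$

The event defining $\nu_j$ requires the MRCA of $a$ and $b$ to be unedited, and $a$ and $c$ to acquire $j$ separately. Since $1-e^{-\lambda}\le\mu$,

$$
\nu_j\le e^{-\lambda t}\mu^2q_j^2\le\gamma q_j^2/\theta.\tag{5}
$$

Given the mask and block 1, the entries of list 4 are i.i.d., and they lean positive by (4).

**Step 3: Ideal weights.** If $\lambda>1$ and $q_1=1$, then $G=0$. In that case set $U_4=0$ and go to Step 5. Otherwise put

$$
\eta=\begin{cases}\min\{\theta,1\},&\lambda\le1,\\ \min\{\theta,1-q_1\},&\lambda>1,\end{cases}
\qquad w_j=\min\{1,\eta/q_j\},\qquad H=\sum_{j\ge1}\min\{q_j,\eta\}\le1 .
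$$

We claim that

$$
H\ge G,\qquad\sum_j\varepsilon_jw_j\ge e^{-2}\gamma H,\qquad\mu\eta\ge gH/2.\tag{6}
$$

Suppose that $\lambda\le1$. Then $H=\sum_j\min\{q_j,\theta\}\ge G$. Equation (4) gives $\varepsilon_j\ge e^{-2}\gamma q_j$, and $\mu\eta=\min\{g/\mu,\mu\}\ge g$. This proves (6). In this case (F3) also gives $H\ge\min\{1,\theta\}$.

Suppose that $\lambda>1$, so that $\mu=1$ and $\theta=g$. For $j\ge2$ we have $q_j\le1-q_1$, and so $\min\{q_j,\eta\}=\min\{q_j,\theta\}$. By (F3), $G\ge\eta$. Therefore $G\le H\le2G$. Since $q_j\le1/2$ for $j\ge2$, equation (4) gives

$$\sum_j\varepsilon_jw_j\ge\gamma G/2\ge\gamma H/4 .$$

Finally, $H\le\min\{1,2(1-q_1)\}$ gives $\eta=\min\{g,1-q_1\}\ge gH/2$. This proves (6).

Set $U_4=k\rho^3gHe^{-\lambda t}\le k\rho^3$.

**Step 4: Estimated weights.** Let $m_0$ be the number of characters of block 1 at which $a$ is observed. By (2), we may assume that $m_0\ge k\rho/6$ and that list 4 has at least $k\rho^3/6$ entries. Choose

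$$\tau=m_0(1-e^{-\lambda})\eta .$$

By (6) and $1-e^{-\lambda}\ge\mu/2$, we have $\tau\ge U_4/24$. We may therefore assume that $\tau\ge16$. The count $N_j$ is binomial with mean $\tau q_j/\eta$. At scale $\tau$, state $j$ receives the weight

$$\hat w_j=\min\{1,\tau/(1+N_j)\}.$$

There may be infinitely many states, so we control the errors in aggregate.

Call $j$ *overcounted* if $N_j\ge3\tau/w_j$. Since $\mathbb EN_j\le\tau/w_j$, this has probability at most $e^{-\tau}$ by (F2). If $j$ is not overcounted, then $\hat w_j\ge w_j/4$. By Markov's inequality, the overcounted states carry less than half of $\sum_j\varepsilon_jw_j$, except with probability $2e^{-\tau}$. In that case

$$
u:=\sum_j\varepsilon_j\hat w_j\ge e^{-2}\gamma H/8.\tag{7}
$$

Call $j$ *undercounted* if $q_j>\eta$ and $N_j\le\mathbb EN_j/2$. If $j$ is not undercounted, then $q_j\hat w_j\le2\min\{q_j,\eta\}$. Such states contribute at most $4\eta H$ to $\sum_jq_j^2\hat w_j^2$.

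Since $\tau\ge16$, the function $x^2e^{-\tau x/8}$ decreases on $[1,\infty)$. By (F2),

$$
\mathbb E\sum_{j\text{ undercounted}}q_j^2\le\sum_{j:\,q_j>\eta}q_j^2e^{-\tau q_j/(8\eta)}\le\eta^2e^{-\tau/8}\,\#\{j:q_j>\eta\}\le\eta He^{-\tau/8}.
$$

By Markov's inequality, except with probability $e^{-\tau/8}$,

$$
\sum_jq_j^2\hat w_j^2\le5\eta H.\tag{8}
$$

Fix a realization of block 1 that satisfies (7) and (8). An entry $Z$ of list 4 has $\mathbb E\psi(\tau Z)=u$. By (5), (8), $\eta\le\theta$ and (7),

$$
\mathbb E\psi(\tau Z)^2=\sum_j(\varepsilon_j+2\nu_j)\hat w_j^2\le u+10\gamma H\le(1+80e^2)u .
$$

The length of the list times $u$ is $\gtrsim U_4$. Lemma 1(b) now gives (3) for $r=4$.

**Step 5: Conclusion.** If $\lambda\le1$, then

$$kI(t)\le k\rho^2g(\alpha+\beta)\le2U_1+2eU_4 .$$

If $\lambda>1$, then $\beta\le2g$, and so $kI(t)\le2U_2+U_3+U_4$. In both cases $U:=\max_rU_r\gtrsim kI(t)$.

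By (3), $E(a;b,c)>\kappa\sqrt U$ except with probability $Ce^{-\kappa U}$. By Steps 1 and 2, each list of $(a;c,b)$ is, conditionally, the negative of an i.i.d. list that leans positive. Lemma 1(a) thus gives $E(a;c,b)\le\kappa\sqrt U$ except with probability $4e^{-\kappa^2U/2}$. ∎

### S3. Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** We show by induction that each cluster is a full subtree of $\mathcal T$ and that its active label is its smallest label. Call a branching vertex *unfinished* if it lies in no cluster. The parent of a cluster is unfinished. If this parent is $v_j$, the cluster's active label is $a_j$ or $b_j$.

First, some pair satisfies the condition in step 2. Let $v_i$ be the unfinished vertex of largest index. Its two children are the tops of clusters, with active labels $a_i$ and $b_i$. Every other active label lies in $R_i$ and is not below $v_i$. By hypothesis, $\{a_i,b_i\}$ satisfies the condition.

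Second, only sibling clusters satisfy it. Let the clusters of active labels $a$ and $b$ have parents $v_i$ and $v_j$, with $j<i$. Then $b\in R_i$. Moreover, $b$ is not below $v_i$, since otherwise the parent of its cluster would have index at least $i$.

Write $\{a_i,b_i\}=\{a,a'\}$. The leaves below the child of $v_i$ that leads to $a'$ form a union of clusters, and $a'$ is the smallest of these leaves. Hence $a'$ is active. By hypothesis $a'\prec_ab$, which excludes $b\prec_aa'$. So $\{a,b\}$ fails the condition.

Each step therefore joins two sibling clusters, which preserves the induction hypothesis. ∎

**Proof of Theorem 1.** Since $I(t)\le4$, we have $K\ge1/4$, and so $k\ge2$ when $C_0\ge8$.

Let $t_i$ be the time of $v_i$. The vertices $v_1,\dots,v_i$ lie in the first $\lfloor t_i/\ell\rfloor$ generations of branching vertices. Hence $i\le\min\{n,2^{t_i/\ell}\}$, and

$$kI(t_i)\ge C_0\ln(i/\delta).$$

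Proposition 1 requires no comparison at $v_1$ and at most $4i$ comparisons at $v_i$. By Lemma 2, the failure probability is at most

$$\sum_{i\ge2}4Ci\,(\delta/i)^{\kappa C_0}.$$

This is at most $\delta$ for a large enough absolute constant $C_0$. ∎

**Proof of Corollary 1.** By (F3), $\sum_j\min\{q_j,\theta\}\asymp G+\min\{1,\theta\}$. Hence

$$\alpha+\beta\asymp g/\mu+\rho\sum_j\min\{q_j,\theta\}.$$

We claim that $I(t)\asymp\rho^2g(\alpha+\beta)e^{-\lambda t}$ on $[0,1]$. This is immediate if $\lambda\le5$. If $q_1\le0.99$, then $1-q\ge0.01$ and $G\ge\min\{0.01,\theta\}$. So $\beta\lesssim\alpha$, and the claim follows from $e^{-\lambda(2-t)}\le e^{-\lambda t}$.

The maximum defining $K$ is thus attained up to a constant at $t=1$, where $\min\{\ln n,1/\ell\}=\ln n$. Substituting $\mu\asymp\lambda/(1+\lambda)$ gives the formula. ∎

### S4. Proof of Theorem 2

We use the Hellinger method, as Steel and Székely (2002) did for finite-state models. For distributions on a countable set, let

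$$
A(P,P')=\sum\sqrt{PP'},\qquad\chi(P,P')=\sum\frac{(P-P')^2}{P+P'} .
$$

The affinity $A$ is multiplicative over product measures, and $1-A\le\chi/2$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\sqrt{1-A^2}$. For the same reason, every test between $P$ and $P'$ with equal priors errs with probability at least $\frac12\sum\min\{P,P'\}\ge A^2/4$.

Put $d=\min\{1/16,1/\lambda\}$, so that $\ell\le d$ and $\mu/16\le\lambda d\le1$. For $t\in[6d,1-d]$, let $s=t-\ell$ and $t_0=s-d$.

A *probe* is a lineage that starts at time $t_0$ and splits at time $s$, after which one of its two branches splits at time $t$. Its three leaves $a,b,c$ are arranged either as $ab|c$ or as $ac|b$.

**Lemma 3 (Information in one probe):** Start one character in state $0$ at time $t_0$. Let $A$ be the affinity between the laws of the observed data under the two arrangements, with independent dropouts. Then

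$$-\ln A\lesssim e^{\lambda t}I(t).$$

**Proof.** Put $x=e^{-\lambda d}$, $y=e^{-\lambda(1-t)}$ and $p=1-e^{-g}$. Then

$$x\ge e^{-1},\qquad1-p\ge e^{-1},\qquad g/2\le p\le g,\qquad1-y\ge1-x\gtrsim\mu .$$

Set $q_0=0$. A leaf below a point that is unedited at time $t$ has law $\pi$, where $\pi_0=y$ and $\pi_j=(1-y)q_j$ for $j\ge1$. For time $s$, the corresponding law is $\pi'_j=(1-p)\pi_j+pq_j$ for $j\ge0$. Given state $0$ at time $s$, the two closer leaves have joint law

$$Q(i,j)=pq_i\mathbf 1\{i=j\}+(1-p)\pi_i\pi_j .$$

The laws of $(X_a,X_b,X_c)$ under the two arrangements are therefore

$$
P(i,j,l)=(1-x)q_i\mathbf 1\{i=j=l\}+xQ(i,j)\pi'_l,\qquad P'(i,j,l)=P(i,l,j).
$$

Let $\Gamma(i,j)=Q(i,j)-\pi'_i\pi'_j$. For distinct $i,j\ge1$, expanding gives

$$
\begin{aligned}
\Gamma(0,0)&=p(1-p)y^2,&\Gamma(0,j)=\Gamma(j,0)&=-p(1-p)y^2q_j,\\
\Gamma(i,j)&=-pq_iq_j\left[1-(1-p)y^2\right],\qquad&\Gamma(j,j)&=pq_j\left[1-q_j+(1-p)y^2q_j\right].
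\end{aligned}
$$

Here $1-(1-p)y^2\le1-e^{-2\lambda}\le2\mu$, and $0\le\Gamma(j,j)\le gq_j(1-q_j+y^2)$.

Let $\sum'$ run over all pairs of states other than $(j,j)$ with $j\ge1$. Since $\pi_j\gtrsim\mu q_j$,

$$
{\sum}'\,\frac{\Gamma(i,j)^2}{\pi_i\pi_j}\lesssim g^2y^2+\frac{g^2y^3}{\mu}+g^2(1-q)\lesssim W,\qquad W:=\frac{g^2}\mu(1-q+y^2).\tag{9}
$$

*Two observed leaves.* Let $\chi_2$ be the value of $\chi$ between the laws of $(X_a,X_b)$ under $P$ and $P'$. These laws differ by $x\Gamma$. Their sum is $\gtrsim\pi_i\pi_j$ at every pair, and it is at least $(1-x)q_j\gtrsim\mu q_j$ at $(j,j)$. By (9),

$$
\chi_2\lesssim W+\frac{g^2}\mu\sum_jq_j(1-q_j+y^2)^2\lesssim W.\tag{10}
$$

The pair $(a,c)$ gives the same value. The pair $(b,c)$, and each single leaf, has the same law under both arrangements.

*Three observed leaves.* The difference $P-P'$ vanishes when $j=l$. Otherwise it equals $x[\Gamma(i,j)\pi'_l-\Gamma(i,l)\pi'_j]$. The inequality $(r_1-r_2)^2/(m_1+m_2)\le r_1^2/m_1+r_2^2/m_2$ gives

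$$
\chi_3:=\chi(P,P')\le2\sum_{i,j}\frac{\Gamma(i,j)^2}{Q(i,j)} .
$$

We have $Q(i,j)\gtrsim\pi_i\pi_j$ at every pair, and $Q(j,j)\gtrsim gq_j+\mu^2q_j^2$ for $j\ge1$. By (9),

$$
\chi_3\lesssim W+g\sum_{j\ge1}(1-q_j+y^2)^2\min\{q_j,\theta\}.
$$

The terms with $j\ge2$ in the last sum total at most $4G$. The term with $j=1$ is at most $2(1-q_1+y^2)\min\{1,\theta\}$. By (F3),

$$(1-q_1)\min\{1,\theta\}\le\min\{1-q_1,\theta\}\le G .$$

Thus $\chi_3\lesssim W+gG+gy^2\min\{1,\theta\}$.

*All masks together.* The value of $\chi$ for the observed data is

$$
\rho^3\chi_3+2\rho^2(1-\rho)\chi_2\lesssim\rho^2g(\alpha+\beta y^2)=e^{\lambda t}I(t).
$$

Both $P$ and $P'$ dominate the measure $x(1-p)^2\pi^{\otimes3}$, whose mass is at least $e^{-3}$. This common part persists after masking, so $A\ge e^{-3}$. Therefore $-\ln A\le e^3(1-A)\lesssim e^{\lambda t}I(t)$. ∎

**Proof of Theorem 2.** Let $t^*$ attain the maximum defining $K$, and let $t$ be the point of $[6d,1-d]$ nearest to $t^*$. Then

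$$I(t)\le e^6I(t^*),\qquad t_0\ge t-2d\ge\tfrac23t\ge\max\{4\ell,\ t^*/3\}.$$

*The trees.* If $n=3$, connect one probe to the root and set $J=1$. If $n\ge4$, set

$$J=\min\left\{\lfloor(n-1)/3\rfloor,\ 2^{\lfloor t_0/\ell\rfloor-2}\right\}$$

and place the first branching at time $\ell$.

- On one side, use branchings at times among $2\ell,\dots,(\lfloor t_0/\ell\rfloor-1)\ell$ to create $J$ lineages. Each continues to time $t_0$ and then becomes a probe.
- On the other side, use branchings at times among $2\ell,\dots,(\lfloor1/\ell\rfloor-1)\ell$ to create the remaining $n-3J\ge1$ leaves. This is possible because $n\le2^{\lfloor1/\ell\rfloor-2}$.

The arrangements of the probes give $2^J$ trees in $\mathbb T(n,\ell)$ with distinct rooted topologies. We have $\lfloor(n-1)/3\rfloor\ge n/6$ for $n\ge4$, and $\lfloor z\rfloor-1\ge z/2$ for $z\ge4$. Hence in all cases

$$
\ln(2J)\gtrsim\min\{\ln n,\ t^*/\ell\}.\tag{11}
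$$

*The error probability.* Choose the $J$ arrangements independently and uniformly. Reveal to the estimator the states of all characters at the starting points of the probes. This can only help it, and these states are independent of the arrangements.

Given the revealed states, the pairs (arrangement, data) of the different probes are independent of each other and of the remaining data. The best conditional probability of success is therefore the product of the best probabilities for the individual probes.

Let $M_r$ be the number of characters that are unedited at the start of probe $r$. Only these characters carry information about its arrangement. The best test for that probe errs with probability at least $e^{-Y_r}/4$, where $Y_r=-2M_r\ln A$. Since $\mathbb EM_r=ke^{-\lambda t_0}\le e^2ke^{-\lambda t}$, Lemma 3 gives

$$\Lambda:=\mathbb EY_r\lesssim kI(t^*).$$

By Markov's inequality, the average of the $Y_r$ is at most $2\Lambda$ with probability at least $1/2$. On this event, convexity gives $\sum_re^{-Y_r}\ge Je^{-2\Lambda}$. Consequently,

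$$
\delta\ge\tfrac12\left(1-\exp\left(-Je^{-2\Lambda}/4\right)\right)\ge0.3\min\left\{1,\ Je^{-2\Lambda}/4\right\}.
$$

Since $\delta\le1/20$, this forces $Je^{-2\Lambda}\le14\delta$. Using $\delta\le1/20$ again,

$$kI(t^*)\gtrsim\ln\frac J{14\delta}\gtrsim\ln(1/\delta)+\ln(2J).$$

Together with (11), this gives $k\gtrsim K$. ∎

### S5. Proof of Theorem 3

The *maximal correlation* of two random elements is the supremum of the correlations between square-integrable real functions of them. We use the theorem of Witsenhausen (1975): if the pairs $(\xi^i,\zeta^i)$, $1\le i\le k$, are independent, then the maximal correlation of $(\xi^1,\dots,\xi^k)$ and $(\zeta^1,\dots,\zeta^k)$ equals the largest maximal correlation of a single pair.

Put $\delta=(1-\rho)/100$. Take the two three-leaf trees of S4 with $t=1/2$. Let $\mathbb P$ refer to $ab|c$, and write $Y_b=\hat d(a,b)$ and $Y_c=\hat d(a,c)$.

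*Success requires $Y_b<Y_c$.* On four taxa, NJ selects a split that minimizes the sum of the two within-pair distances. The root is equidistant from the leaves, so the output joins a closest pair of leaves. Thus NJ errs under $ab|c$ when $Y_b>Y_c$.

Passing to the other tree exchanges $Y_b$ and $Y_c$ in the law of the distance matrix. On $\{Y_b=Y_c\}$ the two laws coincide, and no output is correct for both trees. Adding the two error probabilities gives

$$\mathbb P(Y_b\ge Y_c)\le2\delta.\tag{12}$$

*The two distances have similar laws.* Let $\varepsilon$ be the total variation distance between the laws of $Y_b$ and $Y_c$. For one character, the value of $\chi$ between the laws of $\xi_{ab}^i$ and $\xi_{ac}^i$ is at most $\rho^2\chi_2$, because an edit before time $t_0$ contributes equally to both. By (10), $\chi_2\lesssim\ell^2$. The affinity inequalities of S4 give

$$\varepsilon^2\lesssim k\rho^2\ell^2.\tag{13}$$

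*The two distances are not too correlated.* Let $\phi$ be a function of $\xi_{ab}^i$, shifted so that $\phi(*)=0$. Then $\phi=OZ$, where $O$ indicates that $b$ is observed and $O$ is independent of $(Z,\xi_{ac}^i)$. For any function $\phi'$ of $\xi_{ac}^i$,

$$\operatorname{Cov}(\phi,\phi')=\rho\operatorname{Cov}(Z,\phi'),\qquad\operatorname{Var}\phi=\rho\,\mathbb EZ^2-\rho^2(\mathbb EZ)^2\ge\rho\operatorname{Var}Z .$$

The maximal correlation for one character is thus at most $\sqrt\rho$. By Witsenhausen's theorem, the same holds for $Y_b$ and $Y_c$.

*Conclusion.* Suppose first that $\mathbb P(Y_c>v)\in[1/5,4/5]$ for some $v$. Let $Z_b$ and $Z_c$ be the indicators of $Y_b>v$ and $Y_c>v$. By (12),

$$\mathbb P(Z_b\ne Z_c)=2\,\mathbb P(Z_b>Z_c)+\mathbb EZ_c-\mathbb EZ_b\le4\delta+\varepsilon .$$

On the other hand,

$$
\mathbb P(Z_b\ne Z_c)\ge\operatorname{Var}(Z_b-Z_c)\ge(1-\sqrt\rho)(\operatorname{Var}Z_b+\operatorname{Var}Z_c)\ge\tfrac2{25}(1-\rho).
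$$

If there is no such $v$, then $Y_c$ has an atom of mass at least $3/5$. The variable $Y_b$ takes the same value with probability at least $3/5-\varepsilon$. By (12), $2\delta\ge\mathbb P(Y_b=Y_c)\ge1/5-\varepsilon$.

In both cases $\varepsilon\ge(1-\rho)/25$, and (13) completes the proof. ∎
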